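# Incentivized Exploration with Private Types and Private Priors via Decoy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incentivized exploration in linear contextual bandits when the principal knows neither the preferences nor the beliefs of the agent she is addressing. We give a messaging policy, *decoy sampling*, that takes no prior as input and under which every agent has a dominant strategy: the meaning of a message does not depend on who the other agents are or how they behave. With Gaussian noise, regular priors and a warm start independent of the horizon $T$, its Bayesian regret is $O(\log K\sqrt{dT\log T})$ for every sequence of private types with $K$ arms in dimension $d$. For a known prior of arbitrary shape and general noise, a second policy gives exact incentives and regret $\tilde O(T^{2/3})$ under a margin condition on the warm start.

## 1. Introduction

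A principal advises a stream of short-lived agents, each of whom chooses one action and reports its reward. She wants them to explore for the benefit of their successors, and her only instrument is what she tells them. In the standard theory she recommends an action, and the agent checks that following it is optimal. This check uses a common prior, a known description of the agents, and the premise that earlier agents obeyed.

Kalvit, Slivkins and Gur (2024) set a more realistic goal. Agents have private types, messages should be informative enough to serve all types at once, and incentives should hold for every type sequence, even if earlier agents disobeyed. Their algorithm sends a filtered posterior sample. It leaves three difficulties open.

**Rich private types.** Their guarantee requires a finite message set. For general types and models, incentives then hold only up to an error $\varepsilon$. Each round can lose order $\varepsilon$ in reward, and the warm start grows as $\varepsilon^{-2}$.

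**Private priors.** The algorithm samples from a prior that everyone shares. A platform that cannot see a user's tastes is unlikely to know her beliefs.

**Other agents.** The exact meaning of a posterior sample depends on the data behind it, and hence on what earlier agents did. An agent near indifference cannot best-respond without a model of those agents.

We show that all three can be overcome together, at essentially the regret rate of the problem without incentives.

**Main contributions.** Decoy sampling maintains two least-squares estimates. One uses the recorded rewards, and the other uses the same rewards blurred by heavy noise. The blurred estimate is always disclosed. Alongside it, the agent usually receives the sharp estimate. With a small, announced probability she instead receives a *decoy*, simulated from the blurred estimate alone. Outcomes are recorded only in decoy rounds.

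Theorem 1 shows that each message has an explicit likelihood, which is the same whatever the other agents do. Every Bayesian agent therefore has a dominant strategy, for any prior and any utility function.

Theorem 2 shows that these strategies explore efficiently. Any $n$ agents who best-respond under their own regular priors have total regret $O(\log K\sqrt{dn\log T})$, however the remaining agents behave. The policy needs neither the horizon, nor the priors, nor any information on the distribution of types. To our knowledge, no earlier policy combines exact incentives, sublinear regret and a horizon-independent warm start for arbitrary private linear types, even under a known common prior.

The main technical step concerns the agents' responses. They follow a decoy only approximately, and approximate posterior sampling can have linear regret (Phan et al. 2019). A transport argument (Lemma 3) shows that their choices are nevertheless about as exploratory as those of Thompson Sampling.

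**Additional results.** Theorem 2 assumes Gaussian noise and priors with regular densities. Theorem 3 removes both assumptions when the prior is common and known, at the price of regret $\tilde O(T^{2/3})$. For priors not confined to a half-space, its condition on the warm start is also necessary for sublinear regret.

**Organization of the paper.** §2 sets up the model. §3 states the policy, the main theorems and their corollaries. §4 treats priors of arbitrary shape. All proofs are in the appendices.

### 1.1. Related work

Incentivized exploration originates with Kremer et al. (2014) and Che and Hörner (2018). Full disclosure can cause linear regret (Banihashem et al. 2023). Thompson Sampling after a warm start was analyzed for homogeneous or public types by Sellke and Slivkins (2023), Hu et al. (2022) and Sellke (2023). Schiffer and Sellke (2025) collect the warm start when actions form a ball. Besides Kalvit et al. (2024), three papers are closest in aim.

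- Immorlica et al. (2019) allow finitely many private types from a known distribution, with deterministic rewards and approximate incentives.
- Immorlica et al. (2020) disclose subhistories whose meaning is also independent of other agents' behavior. Their agents share the same mean rewards. Their regret bounds hold for each instance, unlike ours, but are exponential in the number of arms.
- Ramalingam et al. (2026) allow unknown, conflicting priors and drifting rewards. They obtain an approximate equilibrium among agents who are uncertain of their arrival times.

Koh and Li (2026) study public disclosure with heterogeneous tastes over two actions. Chakarov et al. (2026) consider agents with outside information, which we exclude.

Our technique has two sources. Hiding rare exploration rounds among exploitation rounds is due to Mansour et al. (2020). Simchowitz and Slivkins (2024) hide fabricated data among honest data, and retain only the episodes that follow a fabrication so that posteriors stay tractable. We borrow both of these devices. The second source is the splitting of a Gaussian observation into independent parts, known as data fission (Rasines and Young 2023, Leiner et al. 2025). Publishing one part lets the decoys improve along with the principal's knowledge, which yields the $\sqrt T$ rate. Bounding regret by the confidence widths of chosen arms is standard (Russo and Van Roy 2014, Abeille and Lazaric 2017).

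## 2. Model: Incentivized Exploration with Private Beliefs

**Game protocol.** There is an unknown model $u^*\in\mathbb R^d$. An agent's *type* lists $K\ge2$ arms $(x_i,b_i)$, with features $\|x_i\|\le1$ and offsets $b_i\in\mathbb R$. Her expected utility from arm $i$ is $b_i+x_i\cdot u^*$. Offsets can represent private costs.

> **Protocol.** The principal commits to a messaging policy and receives the warm-up data. In each round $t=1,\dots,T$:
>
> 1. Agent $t$ arrives with a private type $(x_{i,t},b_{i,t})_{i\in[K]}$ and a private prior $\rho_t$ over models.
> 2. The principal sends her a message $M_t$. She sees nothing else about the past.
> 3. She chooses an arm $A_t$, whose feature we denote by $x_t$.
> 4. The principal observes $x_t$ and $y_t=x_t\cdot u^*+\xi_t$.

Outside §4, the noise terms $\xi_t$ are independent $\mathcal N(0,1)$. The principal never sees priors, offsets or unchosen arms. She does see the chosen feature after the round, as the analysis of Kalvit et al. (2024) also requires.

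**Warm start.** The warm-up data consist of features fixed in advance and their noisy rewards. Agents do not see these rewards. The *spectral diversity* $\lambda>0$ is the smallest eigenvalue of $\sum xx^\top$ over the warm-up features. For an integer $\lambda$, taking $\lambda$ samples of each coordinate suffices.

**Populations.** A *population* specifies each agent's type, prior and response rule, the last being any measurable map from messages to arms. It is arbitrary and fixed in advance. Random populations that are independent of the model and of all other randomness are covered by conditioning.

**Incentives.** We ask that a message can be interpreted without knowing the population.

**Definition 1.** A policy is *belief-free* if there is a function $L$ with the following property. For every population and round $t$, there is a measure $\nu$ on messages such that, for all $u$,

$$\Pr[M_t\in dM\mid u^*=u]=L(M,u)\,\nu(dM).$$

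An agent with prior $\rho$ then has posterior proportional to $L(M_t,u)\rho(du)$. Choosing the best arm under this posterior is optimal against every population, so it is a dominant strategy. We call an agent who does so *rational*.

**Objective.** The regret of agent $t$ is

$$\mathrm{reg}_t=\max_i\,(b_{i,t}+x_{i,t}\cdot u^*)-(b_{A_t,t}+x_t\cdot u^*).$$

We bound its expectation when $u^*$ is drawn from a *true prior* $\mathcal P_0$. Nobody needs to know $\mathcal P_0$, and it may differ from every $\rho_t$.

**Regular priors.** An agent who is certain of a wrong model cannot be helped, so a regret bound needs some restriction on beliefs. Fix $\Lambda,B\ge1$.

**Definition 2.** A prior is *regular* if it has a positive density $\rho$ on $\mathbb R^d$ such that, for all $u,u'$,

$$|\log\rho(u)-\log\rho(u')|\le\Lambda\|u-u'\|\Big(1+\frac{\|u\|+\|u'\|}{B}\Big).$$

Examples include all densities with a $\Lambda$-Lipschitz logarithm, and all Gaussians with mean of norm at most $B$ and covariance at least $(B/\Lambda)I$. The class is closed under mixtures.

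The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3. Decoy Sampling: Main Results and Corollaries

**Our algorithm.** Let

$$\ell=\min\{d,\log(2K)\},\qquad\kappa=\delta/\ell,$$

where $\delta$ is a small absolute constant. The value $\delta=10^{-9}$ works; we have not optimized constants.

> **Decoy sampling.** The database initially holds the warm-up data. Whenever a pair $(x,y)$ enters it, draw once a blurred reward $\tilde y\sim\mathcal N\big(y,\frac{1-\kappa}{\kappa}\big)$. In each round $t$:
>
> 1. Summing over the database, compute
> $$V_t=\sum xx^\top,\qquad \hat u_t=V_t^{-1}\sum xy,\qquad \mu_t=V_t^{-1}\sum x\tilde y.$$
> 2. Draw $h_t$ with density $2h$ on $[0,1]$, and set $\eta_t=\kappa h_t$.
> 3. With probability $1-\eta_t$ the round is *honest*, and $u_t=\hat u_t$. Otherwise it is a *decoy* round, and $u_t\sim\mathcal N\big(\mu_t,\frac{1-\kappa}{\kappa}V_t^{-1}\big)$.
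> 4. Send $M_t=(u_t,\mu_t,V_t,\eta_t)$.
> 5. In a decoy round, add $(x_t,y_t)$ to the database. In an honest round, discard it.

Write $\mathcal N(\cdot\,;m,C)$ for a Gaussian density.

**Theorem 1 (Incentives).** *Decoy sampling is belief-free, with*

$$L(M_t,u)=(1-\eta_t)\,\mathcal N\big(u;\,u_t,V_t^{-1}\big)+\eta_t\,\mathcal N\big(u;\,\mu_t,\kappa^{-1}V_t^{-1}\big).\tag{1}$$

**Theorem 2 (Regret).** *Suppose that $\mathcal P_0$ is regular, that $\mathbb E\exp(\|u^*\|^2/(4B^2))\le2$, and that*

$$\lambda\ge4\delta^{-3}\,d\,\ell\,\Lambda^2.\tag{2}$$

*Fix any population, and any set $\mathcal T\subseteq[T]$ of rational agents with regular priors. Under decoy sampling,*

$$\sum_{t\in\mathcal T}\mathbb E[\mathrm{reg}_t]\lesssim\ell\,\sqrt{|\mathcal T|\,d\,\log\Big(1+\frac{T}{d\lambda}\Big)}.\tag{3}$$

The priors affect only the warm-start condition (2), which does not involve $T$. Agents outside $\mathcal T$ may respond in any way.

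**Remark 3.1 (How the policy works).** Decoy rounds run a near copy of Thompson Sampling on the blurred data. Honest rounds make the decoys credible, since $\hat u_t$ is far more accurate than $\mu_t$ in every direction. Discarding honest outcomes ensures that no recorded action depends on the hidden part of the data. That part therefore stays secret and can be reused indefinitely. Finally, an agent distrusts a model that her prior finds very surprising. The occasional very small value of $\eta_t$ overcomes this distrust, and keeps $T$ out of (2).

**Remark 3.2 (The rate).** For $K$ polynomial in $d$ and $T$, bound (3) is the usual $\tilde O(\sqrt{dT})$ rate for visible contexts and obedient agents (Chu et al. 2011). The exponent of $T$ cannot be improved under our hypotheses. Take $d=1$, a centered Gaussian prior, zero offsets and features $\{0,T^{-1/2}\}$. Even $T$ free samples of the second arm add only one unit of precision, so every round has regret at least $cT^{-1/2}$, with $c>0$ independent of $T$.

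### 3.1. Private agent types

Under a common prior, the message can be reduced to a single model that agents take at face value. Call a policy *calibrated* if it sends vectors $m_t\in\mathbb R^d$ such that $\mathbb E[u^*\mid m_t]=m_t$ in every round and for every population.

For a calibrated policy, the fixed menu $\arg\max_i(b_i+x_i\cdot m_t)$ is exactly Bayesian incentive-compatible (BIC) for all type sequences and all behavior of earlier agents. This is the notion sought by Kalvit et al. (2024). Their definition formally also conditions on the warm-up data; like their proofs, we average over the warm-up rewards.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that $\mathcal P_0$ is known and shared by all agents. Then there is a calibrated policy that satisfies (3) for every set $\mathcal T$ of agents who follow the menu.*

No separation between types or between models is required.

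### 3.2. Informative recommendations

The *log* at round $t$ consists of the features and blurred rewards in the database, the earlier values $\eta_s$, the list of earlier decoy rounds, and the decoys sent in them.

**Corollary 2.** *Theorems 1 and 2 remain true if every agent also sees the log. Moreover, $\mathcal T$ may include agents who simply choose the best arm for the displayed model $u_t$.*

### 3.3. Correlated Bayesian priors

Any bounded prior becomes regular after a small perturbation.

**Corollary 3.** *Let $\sigma^2\le1/(8d)$. Suppose that the true prior, and the prior of each rational agent in $\mathcal T$, is an arbitrary distribution on the unit ball convolved with $\mathcal N(0,\sigma^2I)$. These distributions may all differ. If $\lambda\ge4\delta^{-3}d\ell\sigma^{-4}$, then (3) holds.*

In particular, an adversary may choose the model, the types and the beliefs together, before the perturbation. Its size $\sigma$ affects only the warm start.

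## 4. Incentivized Exploration under Priors of Arbitrary Shape

We now allow atoms, hard boundaries and non-Gaussian rewards. In this section offsets are zero, and $\mathcal P_0$ is any common, known prior on the unit ball. The reward law is determined by its mean $x\cdot u^*$, belongs to a known dominated family, and has 1-sub-Gaussian noise.

Let $W$ denote the warm-up data and put $u_W=\mathbb E[u^*\mid W]$. Define the margins

$$\gamma_0=\min_{\|e\|=1}\mathbb E[(e\cdot u^*)_+],\qquad\gamma=\min_{\|e\|=1}\mathbb E[(e\cdot u_W)_+].$$

Thus $\gamma_0>0$ means that the prior is not confined to a half-space through the origin.

**Theorem 3.** *Let $T\ge2$.*

1. *If $\gamma>0$, there is a calibrated policy such that, for every type sequence, agents who all follow the menu have total expected regret $\lesssim\gamma^{-1/3}(dT\log T)^{2/3}$.*
2. *Always $\gamma\ge\gamma_0-\lambda^{-1/2}$.*
3. *If $\gamma=0$, there is a type sequence for which every policy has an equilibrium with regret at least $\gamma_0T$.*

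Hence, if $\gamma_0>0$, a warm start with $\lambda\ge4/\gamma_0^2$ suffices for exact BIC and sublinear regret. We do not know whether the exponent $2/3$ is necessary in this generality.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abeille M, Lazaric A (2017) Linear Thompson sampling revisited. *AISTATS*.

Banihashem K, Hajiaghayi M, Shin S, Slivkins A (2023) Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

Chakarov D, Cohen L, Srebro N (2026) On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300.

Che YK, Hörner J (2018) Recommender systems as mechanisms for social learning. *Quarterly Journal of Economics*.

Chu W, Li L, Reyzin L, Schapire R (2011) Contextual bandits with linear payoff functions. *AISTATS*.

Hu X, Ngo D, Slivkins A, Wu ZS (2022) Incentivizing combinatorial bandit exploration. *NeurIPS*.

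Immorlica N, Mao J, Slivkins A, Wu ZS (2019) Bayesian exploration with heterogeneous agents. arXiv:1902.07119.

Immorlica N, Mao J, Slivkins A, Wu ZS (2020) Incentivizing exploration with selective data disclosure. *ACM EC*. arXiv:1811.06026.

Kalvit A, Slivkins A, Gur Y (2024) Incentivized exploration via filtered posterior sampling. arXiv:2402.13338.

Koh A, Li R (2026) Balanced social learning. arXiv:2610.25814.

Kremer I, Mansour Y, Perry M (2014) Implementing the "wisdom of the crowd". *Journal of Political Economy*.

Leiner J, Duan B, Wasserman L, Ramdas A (2025) Data fission: Splitting a single data point. *JASA*.

Mansour Y, Slivkins A, Syrgkanis V (2020) Bayesian incentive-compatible bandit exploration. *Operations Research*.

Phan M, Abbasi-Yadkori Y, Domke J (2019) Thompson sampling and approximate inference. *NeurIPS*.

Ramalingam R, Bastani O, Roth A (2026) Prior-agnostic incentive-compatible exploration. arXiv:2602.20465.

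Rasines DG, Young GA (2023) Splitting strategies for post-selection inference. *Biometrika*.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research*.

Schiffer B, Sellke M (2025) Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685.

Sellke M (2023) Incentivizing exploration with linear contexts and combinatorial actions. *ICML*.

Sellke M, Slivkins A (2023) The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *Operations Research*.

Simchowitz M, Slivkins A (2024) Exploration and incentives in reinforcement learning. *Operations Research*.

## Appendix A. Standard facts

Throughout, $G\sim\mathcal N(0,I_d)$, and $\phi_s$ is the density of $\mathcal N(0,sI_d)$.

**Fact 1.**

(a) For $0\le s\le1/4$, $\;\mathbb Ee^{s\|G\|^2}=(1-2s)^{-d/2}\le e^{2sd}$.

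(b) A distribution with density $p$ relative to the law of $G$ has a mean $m$ satisfying $\|m\|^2\le2\log\mathbb E[p(G)^2]$.

(c) If $N(z)=\max_i|n_i\cdot z|$ for at most $K$ unit vectors $n_i$, then $\mathbb Ee^{N(G)^2/(4\ell)}\le e$.

For (b), the variational formula for relative entropy gives $x\cdot m\le\mathrm{KL}+\|x\|^2/2$. Take $x=m$, and use Jensen's inequality to get $\mathrm{KL}\le\log\mathbb E[p(G)^2]$. For (c), use (a) if $\ell=d$. Otherwise apply Jensen's inequality to $\mathbb Ee^{N(G)^2/4}\le\sqrt2K$.

**Fact 2 (Elliptical potential; Abbasi-Yadkori et al. 2011).** If $V_1\succeq\lambda I$ with $\lambda\ge1$, and $V_{t+1}=V_t+a_ta_t^\top$ with $\|a_t\|\le1$, then

$$\sum_{t\le T}a_t^\top V_t^{-1}a_t\le2\log\frac{\det V_{T+1}}{\det V_1}\le2d\log\Big(1+\frac T{d\lambda}\Big).$$

**Fact 3 (Russo and Van Roy 2014, Proposition 3).** Suppose models and features lie in the unit ball and the noise is 1-sub-Gaussian. For any prior and any fixed sequence of action sets, Thompson Sampling has Bayesian regret $\lesssim d\sqrt n\log(n+1)$ over $n$ rounds.

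## Appendix B. Proof of Theorem 1

Fix a population. Here and in Appendix C, response rules may also depend on the log $\mathcal L_t$ defined in §3.2.

Write each blurred reward as $\tilde y=y+\sqrt{(1-\kappa)/\kappa}\,\zeta$, where $\zeta\sim\mathcal N(0,1)$. Draw a pair $(\xi,\zeta)$ in advance for every warm-up sample and every round, and set

$$\epsilon=\xi+\sqrt{\tfrac{1-\kappa}{\kappa}}\,\zeta,\qquad\epsilon'=\xi-\sqrt{\tfrac{\kappa}{1-\kappa}}\,\zeta.$$

These are independent centered Gaussians with variances $1/\kappa$ and $1/(1-\kappa)$. They satisfy

$$\tilde y=x\cdot u^*+\epsilon,\qquad \xi=\kappa\epsilon+(1-\kappa)\epsilon'.$$

In a decoy round, the message and hence the chosen feature are functions of the current log and of fresh coins. An honest round adds only fresh coins to the log. Induction on $t$ gives two conclusions.

*First, $u^*$ enters the law of the log only through the densities of the blurred rewards.* Its likelihood is therefore proportional to $\prod\exp(-\kappa(\tilde y-x\cdot u^*)^2/2)$. Introduce the coordinates

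$$\Sigma=\kappa^{-1}V_t^{-1},\qquad z=\Sigma^{-1/2}(u^*-\mu_t),\qquad v=\Sigma^{-1/2}(u_t-\mu_t).\tag{4}$$

Completing the square shows that this likelihood is $\phi_1(z)$, up to a factor free of $u^*$.

*Second, the variables $\epsilon'$ are independent of $(u^*,\mathcal L_t)$.* We have

$$\hat u_t=\kappa\mu_t+(1-\kappa)u^*+(1-\kappa)V_t^{-1}\sum x\epsilon'.$$

Thus, given $(u^*,\mathcal L_t,\eta_t)$ and the kind of round,

$$v\sim\mathcal N\big((1-\kappa)z,\;\kappa(1-\kappa)I\big)\ \text{ if honest},\qquad v\sim\mathcal N\big(0,(1-\kappa)I\big)\ \text{ if decoy}.\tag{5}$$

The Gaussian conditioning formula reads

$$\phi_1(z)\,\phi_{\kappa(1-\kappa)}\big(v-(1-\kappa)z\big)=\phi_{1-\kappa}(v)\,\phi_\kappa(z-v).\tag{6}$$

So, up to a factor free of $u^*$, the likelihood of $(\mathcal L_t,\eta_t,u_t)$ is

$$(1-\eta_t)\,\phi_\kappa(z-v)+\eta_t\,\phi_1(z).\tag{7}$$

Up to another such factor, this is (1). It depends on the observations only through $M_t$, so it is also the likelihood of $M_t$ alone. ∎

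## Appendix C. Proof of Theorem 2

Fix $t\in\mathcal T$ and a realization of the log. We use the coordinates (4) and drop the index $t$ where possible.

The utility of arm $i$ at the point $z$ is affine in $z$, with gradient $g_i=\Sigma^{1/2}x_i$. Call $\|g_i\|$ the *width* of arm $i$. Let $i^*(z)$ be the best arm at $z$ of least index, and let $R(z)$ be its width. Define

$$N(z)=\max_{i:\,g_i\ne0}\frac{|g_i\cdot z|}{\|g_i\|},\qquad q(z)=1+\frac{\|\mu\|^2}{B^2}+\frac{\|z\|^2}d,\qquad S(z)=q(z)+\frac{N(z)^2}{\ell}.$$

An empty maximum is zero. Note that $N$ is a seminorm with $N(z)\le\|z\|$.

Let $m=m(v,h)$ be the agent's posterior mean of $z$ when she sees $v$ and $\eta=\kappa h$. She chooses an arm that is best at $m$. Let $D(v,h)$ be its width. With $h$ independent of $G$ and the log held fixed, put

$$\Omega_t=\mathbb E\big[h\,D(\sqrt{1-\kappa}\,G,h)^2\big].$$

### C.1. Main proof

We show that $\mathbb E[\mathrm{reg}_t]\lesssim\sqrt{\mathbb E\Omega_t}$, and then bound $\sum_t\mathbb E\Omega_t$.

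**Change of measure.** Let $\mathbb Q$ be the law under which the log has its true distribution, $z\sim\mathcal N(0,I)$ given the log, and the round then proceeds as in (5).

Under the true law, $z$ has conditional density proportional to $w\phi_1$, where $w$ is defined from $\mathcal P_0$ as in Lemma 1. By that lemma, the density of the true law relative to $\mathbb Q$ is at most $e^{\delta q(z)+2\delta q(0)}\le e^{3\delta S(z)}$.

Under $\mathbb Q$, condition on the log, on $h$ and on the kind of round. By (5) and (6), $z\sim\mathcal N(0,I)$ and $v\sim\mathcal N(0,(1-\kappa)I)$. The difference $z-v$ is centered Gaussian, with covariance $\kappa I$ in an honest round and $(2-\kappa)I$ in a decoy round. In particular,

$$\mathbb E_{\mathbb Q}\big[hD(v,h)^2\big]=\mathbb E\Omega_t,\qquad \mathbb E_{\mathbb Q}\big[e^{-S(z)/200}R(z)^2\big]\lesssim\mathbb E\Omega_t,\tag{8}$$

where the second bound is Lemma 3.

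**The agent's estimation error.** Put $X=N(z-m)$. By Lemma 2,

$$X\le N(z-v)+2\sqrt{S(v)}\,e^{7\delta S(v)}\lesssim N(z-v)+e^{S(v)/128}.$$

Condition on $h$ and on the kind of round, which are independent of the log. By Lemma 4, both $e^{S(z)/32}$ and $e^{S(v)/32}$ have $\mathbb Q$-expectation $\lesssim1$. Fact 1(c) gives $\mathbb EN(G)^4\lesssim\ell^2$.

By Cauchy–Schwarz, the conditional expectation of $e^{S(z)/64}X^2$ is therefore $\lesssim1+\kappa\ell$ in an honest round and $\lesssim\ell$ in a decoy round. A decoy has probability at most $\kappa=\delta/\ell$, so

$$\mathbb E_{\mathbb Q}\big[e^{S(z)/64}X^2\mid h\big]\lesssim1.\tag{9}$$

**One round.** The chosen arm is at least as good as $i^*(z)$ at the point $m$. Hence

$$\mathrm{reg}_t\le(g_{i^*(z)}-g_{A_t})\cdot(z-m)\le X\,\big(R(z)+D(v,h)\big).$$

Change measure, apply Cauchy–Schwarz, and use $6\delta+1/200\le1/64$:

$$\begin{aligned}\mathbb E[\mathrm{reg}_t]\le{}&\sqrt{\mathbb E_{\mathbb Q}[e^{S(z)/64}X^2]\;\mathbb E_{\mathbb Q}[e^{-S(z)/200}R(z)^2]}\\&+\sqrt{\mathbb E_{\mathbb Q}[e^{S(z)/64}X^2/h]\;\mathbb E_{\mathbb Q}[hD(v,h)^2]}.\end{aligned}$$

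Since $\mathbb E[1/h]=2$, equations (8) and (9) give $\mathbb E[\mathrm{reg}_t]\lesssim\sqrt{\mathbb E\Omega_t}$.

**Summation.** Let $a_t=x_t$ in decoy rounds and $a_t=0$ otherwise, so that $V_{t+1}=V_t+a_ta_t^\top$. Given the log and $h$, a decoy has probability $\kappa h$, and in that case $v\sim\mathcal N(0,(1-\kappa)I)$ under the true law. Also, $x_i^\top V_t^{-1}x_i=\kappa\|g_i\|^2$. Therefore

$$\mathbb E[a_t^\top V_t^{-1}a_t]=\kappa^2\,\mathbb E\Omega_t\qquad(t\in\mathcal T).$$

Rounds outside $\mathcal T$ contribute nonnegative terms in Fact 2, so

$$\sum_{t\in\mathcal T}\mathbb E\Omega_t\le2\kappa^{-2}d\log\Big(1+\frac T{d\lambda}\Big).$$

Cauchy–Schwarz over $t\in\mathcal T$ now yields (3). ∎

### C.2. Auxiliary results

**Lemma 1 (A regular prior is locally almost flat).** *Let $\rho$ be regular and put $w(z)=\rho(\mu+\Sigma^{1/2}z)/\rho(\mu)$. Then $|\log w(z)|\le\delta q(z)$. Moreover, for $c\in\mathbb R^d$ and $0<s\le1$, the measure $w(z)\phi_s(z-c)\,dz$ has total mass $Z\in[e^{-2\delta q(c)},e^{5\delta q(c)}]$. After normalization, its mean is within distance $\sqrt{s\,q(c)}$ of $c$.*

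*Proof.* Since $V_t\succeq\lambda I$, condition (2) gives

$$\|\Sigma^{1/2}\|\le\frac{\delta}{2\Lambda\sqrt d}.\tag{10}$$

Put $\alpha=\|z\|/\sqrt d$ and $\beta=\|\mu\|/B$. Regularity, (10) and $\Lambda,B\ge1$ give

$$|\log w(z)|\le\tfrac{\delta\alpha}2\big(1+2\beta+\tfrac\alpha2\big)\le\delta(1+\alpha^2+\beta^2)=\delta q(z).$$

By Jensen's inequality, $Z=\mathbb Ew(c+\sqrt sG)\ge e^{-\delta(q(c)+s)}\ge e^{-2\delta q(c)}$.

Next, $q(c+\sqrt sG)\le2q(c)-1+2\|G\|^2/d$. So Fact 1(a) gives

$$\mathbb E\big[w(c+\sqrt sG)^2\big]\le e^{4\delta q(c)+6\delta}\le e^{10\delta q(c)}.$$

This proves the upper bound on $Z$. By Fact 1(b), the mean is displaced by at most $\sqrt{28\delta\,s\,q(c)}\le\sqrt{s\,q(c)}$. ∎

**Lemma 2 (Agents nearly believe the displayed model).**

$$N\big(m(v,h)-v\big)\le\sqrt{\kappa S(v)}\,\big(1+h\,e^{7\delta S(v)}\big).$$

*Proof.* Define $w$ from the agent's prior. By (7), her posterior is a mixture of the normalizations of $w(z)\phi_\kappa(z-v)$ and $w(z)\phi_1(z)$. Let $m_1$ and $m_0$ be their means, and let $\pi$ be the weight of the second. Lemma 1 and $q(0)\le q(v)\le S(v)$ give

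$$\|m_1-v\|\le\sqrt{\kappa S(v)},\qquad\|m_0\|\le\sqrt{S(v)},\qquad\pi\le2\kappa h\,e^{7\delta S(v)}.$$

Also $N(v)\le\sqrt{\ell S(v)}$. Hence

$$N(m-v)\le\|m_1-v\|+\pi\big(\|m_0\|+N(v)\big)\le\sqrt{\kappa S(v)}\,\big(1+4\sqrt{\kappa\ell}\,h\,e^{7\delta S(v)}\big).$$

Finally, $4\sqrt{\kappa\ell}=4\sqrt\delta\le1$. ∎

**Lemma 3 (Agents explore as much as Thompson Sampling).** *For every realization of the log,*

$$\mathbb E\big[e^{-S(G)/200}R(G)^2\big]\lesssim\Omega_t.$$

*Proof.* The idea is to push each point slightly in the direction of its best arm. After the push, the agent rejects all much narrower arms, and little Gaussian mass has been lost.

Fix an integer $k\ge1$ and a scale $r\in\{2^j:j\in\mathbb Z\}$. Put $\varepsilon=\sqrt{\kappa k}$ and

$$E=\{z:S(z)\le k,\ r\le R(z)<2r\},\qquad\Psi(z)=z+\frac{13\varepsilon}{r}\,g_{i^*(z)}.$$

*Step 1: after the push, the agent chooses a wide arm.* Let $z\in E$, let $v=\sqrt{1-\kappa}\,\Psi(z)$, and let $h\le e^{-21\delta k}$. The push has length at most $26\varepsilon$, so

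$$S(v)\le S(\Psi(z))\le2k+4(26\varepsilon)^2\le3k.$$

Lemma 2 gives $N(m-v)\le2\sqrt3\,\varepsilon$. In addition, $N(v-\Psi(z))\le\kappa\sqrt{3k\ell}=\sqrt{3\delta}\,\varepsilon$. Hence $N(m-\Psi(z))\le4\varepsilon$.

Write $R=R(z)$, and consider any arm $j$ of width at most $R/2$. We track the advantage of arm $i^*(z)$ over arm $j$:

- At $z$, it is nonnegative.
- Moving to $\Psi(z)$ increases it by at least $(13\varepsilon/r)(R^2-R^2/2)\ge6.5\,\varepsilon R$.
- Moving on to $m$ decreases it by at most $4\varepsilon(R+R/2)=6\,\varepsilon R$.

So $j$ is strictly suboptimal at $m$, and $D(v,h)>r/2$.

*Step 2: the push loses little mass.* Adding the optimality inequalities at two points $z,z'$ gives $(g_{i^*(z)}-g_{i^*(z')})\cdot(z-z')\ge0$. Therefore

$$(\Psi(z)-\Psi(z'))\cdot(z-z')\ge\|z-z'\|^2,$$

and $\Psi$ is injective. It is a translation on each of the $K$ cells where $i^*$ is constant, so it preserves Lebesgue measure.

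For $z\in E$ we have $N(z)\le\sqrt{k\ell}$, and thus

$$\frac{\phi_1(\Psi(z))}{\phi_1(z)}\ge\exp\big(-26\varepsilon N(z)-338\varepsilon^2\big)\ge e^{-(26\sqrt\delta+338\delta)k}.$$

Consequently, $\Pr[G\in\Psi(E)]\ge e^{-(26\sqrt\delta+338\delta)k}\Pr[G\in E]$.

*Step 3: sum over scales.* Abbreviate $D=D(\sqrt{1-\kappa}\,G,h)$. We have

$$\mathbb E\big[h\,\mathbf 1\{h\le e^{-21\delta k}\}\big]=\tfrac23e^{-63\delta k},\qquad 26\sqrt\delta+401\delta\le\tfrac1{400}.$$

Steps 1 and 2 therefore imply

$$\Pr[G\in E]\le\tfrac32\,e^{k/400}\,\mathbb E\big[h\,\mathbf 1\{D>r/2\}\big].$$

Multiply by $4r^2$ and sum over $r$, using $\sum_{r<2D}r^2\le\frac{16}3D^2$. This gives

$$\mathbb E\big[R(G)^2\,\mathbf 1\{S(G)\le k\}\big]\le32\,e^{k/400}\,\Omega_t.$$

Multiply by $e^{-(k-1)/200}$ and sum over $k\ge1$ to finish. ∎

**Lemma 4 (Moments).** *Averaging over the log and an independent $G$, we have $\mathbb Ee^{S(sG)/32}\lesssim1$ for all $s\in[0,1]$.*

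*Proof.* Let $\bar u=\mathbb E[u^*\mid\mathcal L_t]$. Apply Lemma 1 to the true prior and the measure $w\phi_1$. Together with (10), it gives

$$\|\bar u-\mu\|\le\tfrac12\sqrt{q(0)}\le\tfrac12(1+\|\mu\|).$$

Hence $\|\mu\|^2\le2+8\|\bar u\|^2$. By Jensen's inequality,

$$\mathbb Ee^{\|\mu\|^2/(32B^2)}\le e^{1/16}\,\mathbb Ee^{\|u^*\|^2/(4B^2)}\le3.$$

Given the log, Fact 1(a,c) and Cauchy–Schwarz bound the expectation of $\exp\big((\|G\|^2/d+N(G)^2/\ell)/32\big)$ by an absolute constant. Since $S(sG)\le S(G)$, the claim follows. ∎

## Appendix D. Proof of Theorem 3

### D.1. Main proof

**Part 1: the policy.** Fix $p\in(0,1/2]$ and let $\eta=p\gamma/4\le1/8$. Before round 1, the principal secretly chooses a mode.

- With probability $1-p$ the mode is *real*, and we put $u^\circ=u^*$.
- With probability $p$ it is *simulated*, and she draws an independent $u^\circ\sim\mathcal P_0$.

She keeps a log, initially empty, whose rewards come from $u^\circ$. In real mode these are the observed rewards. In simulated mode she generates them herself. The posterior of $u^\circ$ given the log is the prior times the likelihood of the logged rewards, whatever the population.

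In each round, let $\mu$ be the mean of this posterior and let $u$ be a fresh sample from it. Put $\bar u=\mathbb Eu^*$. Lemma 5 below provides a function $f(W)\in[0,1]$, chosen according to $(u,\mu)$, such that

$$\mathbb E[f(W)u^*]=\frac{\eta}{(1-\eta)p}\big(u-(1-p)\mu-p\bar u\big).\tag{11}$$

Indeed, the right side has norm at most $\gamma/(2(1-\eta))<\gamma$. Expectations involving $f$ are taken over $(u^*,W)$ with $f$ held fixed. Let

$$c=\frac{\eta}{\eta+(1-\eta)p\,\mathbb Ef(W)}>0.$$

With probability $\eta$, the principal sends $cu$ and logs the round. Otherwise she logs nothing and acts according to the mode:

- In real mode, she sends $\mu$.
- In simulated mode, she sends $cu$ with probability $f(W)$, and $u_W$ otherwise.

**Calibration.** Messages in logged rounds use neither $W$ nor the mode. So for every population, the triple consisting of $u^\circ$, the log and $u$ is independent of the mode. In simulated mode it is also independent of $(u^*,W)$.

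Let $F$ be the event that one of the two branches sending $cu$ is taken. Given the log and $u$, its probability is $\eta/c$. By (11),

$$\mathbb E[u^*\mathbf 1_F\mid\text{log},u]=\eta\big((1-p)\mu+p\bar u\big)+(1-\eta)p\,\mathbb E[f(W)u^*]=\eta u.$$

Hence the mean of $u^*$ given $F$, the log and $u$ is $cu$. In the branch sending $\mu$, its mean given the log is $\mu$. In the remaining branch, its mean given $W$ is $u_W$.

The vector sent is therefore a conditional expectation of $u^*$. The tower property gives $\mathbb E[u^*\mid m_t]=m_t$.

**Regret.** Let the menu break ties by least index. Since offsets are zero and $c>0$, the message $cu$ induces the best arm for $u$. The logged rounds thus form a run of Thompson Sampling for $u^\circ$.

Let $r_t$ be the expected regret, under $u^\circ$, of the best arm for $u$ in round $t$. The logging coin is independent of the past and of $u$, so the expected regret of the logged run is $\eta\sum_tr_t$. Conditioning on all logging coins and applying Fact 3 and Jensen's inequality,

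$$\eta\sum_tr_t\lesssim d\sqrt{\eta T}\log T.$$

Given the log, the best arm for $\mu$ is at least as good in expectation as the best arm for $u$. So round $t$ has expected regret at most $r_t$ in real mode, and at most $2$ in simulated mode. The total is

$$\lesssim pT+d\log T\sqrt{\frac{T}{p\gamma}}.$$

Take $p=(d^2\log^2T/(\gamma T))^{1/3}$. If this exceeds $1/2$, take $p=1/2$ and use the trivial bound $2T$.

**Part 2.** For a unit vector $e$, the least-squares estimate of $e\cdot u^*$ from $W$ has mean squared error at most $1/\lambda$. The posterior mean does at least as well. Hence $\mathbb E|e\cdot(u^*-u_W)|\le\lambda^{-1/2}$, which gives the claim.

**Part 3.** If $\gamma=0$, some unit vector $e$ has $e\cdot u_W\le0$ almost surely. Give every agent the features $\{0,e\}$. As long as all agents choose $0$, the principal learns nothing beyond $W$. Then $\mathbb E[e\cdot u^*\mid M_t]\le0$, and choosing $0$ is again a best response. Each round has expected regret $\mathbb E[(e\cdot u^*)_+]\ge\gamma_0$. ∎

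### D.2. Auxiliary result

The following is a variant of Lemma 2.2 of Schiffer and Sellke (2025).

**Lemma 5.** *For every $a$ with $\|a\|<\gamma$, there is $f_a(W)\in[0,1]$, jointly measurable in $(a,W)$, with $\mathbb E[f_a(W)u^*]=a$.*

*Proof.* Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'(s)=\min\{1,s_+\}$. Since $\Phi(s)\ge s_+-1/2$,

$$\mathbb E\Phi(\theta\cdot u_W)-\theta\cdot a\ge(\gamma-\|a\|)\|\theta\|-\tfrac12.$$

The left side therefore attains its minimum over $\theta\in\mathbb R^d$. Let $\theta_a$ be the minimizer of least norm, which is measurable in $a$. Set $f_a(W)=\Phi'(\theta_a\cdot u_W)$. The first-order condition gives $a=\mathbb E[f_a(W)u_W]=\mathbb E[f_a(W)u^*]$. ∎

## Appendix E. Proofs of corollaries

**Corollary 1.** Run decoy sampling internally, and send only the mean $m_t$ of the distribution proportional to $L(M_t,u)\mathcal P_0(du)$. A response rule for $m_t$ is also a response rule for $M_t$. So Theorem 1 gives $m_t=\mathbb E[u^*\mid M_t]$ for every population, and calibration follows from the tower property. An agent who follows the menu acts as a rational agent with prior $\mathcal P_0$, so Theorem 2 applies. ∎

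**Corollary 2.** Appendices B and C already allow response rules to depend on the log, and (7) is the joint likelihood of the log and the message. Appendix C uses only that each agent in $\mathcal T$ chooses a best arm at a point $m$ satisfying Lemma 2. The point $m=v$ satisfies it trivially. ∎

**Corollary 3.** Take $B=1$ and $\Lambda=\sigma^{-2}$. Each prior is a mixture of Gaussians with means in the unit ball and covariance $\sigma^2I$, and is therefore regular. By Fact 1(a),

$$\mathbb Ee^{\|u^*\|^2/4}\le e^{1/2}\,\mathbb Ee^{\sigma^2\|G\|^2/2}\le e^{5/8}<2.$$

So Theorem 2 applies. ∎
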